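# A Short Proof of Viscosity Approximation Theorems for Zeros of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the three main theorems of Sunthrayuth, Cho and Kumam on viscosity approximation with Meir–Keeler contractions. The space is a reflexive Banach space with a weakly continuous duality mapping. The accretive operator has a zero and satisfies the range condition, and the resolvent parameters tend to infinity. For the two explicit schemes, the weights have a divergent sum and, in the first scheme only, must tend to zero. The proof rests on two observations: the iteration cannot increase the asymptotic radius of its anchor points, while a Meir–Keeler contraction strictly decreases every positive asymptotic radius. The iterates are therefore Cauchy, and no fixed point theorem is needed to find their limit.

**Keywords** Viscosity approximation · Accretive operator · Meir–Keeler contraction · Asymptotic radius · Strong convergence

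**Mathematics Subject Classification** 47H06 · 47H09 · 47H10 · 47J25

## 1 Introduction

Let $X$ be a real Banach space with normalized duality mapping $J$, and let $C\subset X$ be nonempty, closed and convex. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. Its set of fixed points is written $Fix(T)$. An operator $A:D(A)\subset X\to2^X$ is *accretive* if, whenever $v\in Ax$ and $w\in Ay$, some $g\in J(x-y)$ satisfies $\langle v-w,g\rangle\ge0$. Its *resolvents* are $J_r=(I+rA)^{-1}$, $r>0$. Its zeros form the set $A^{-1}0$, and they are the stationary states of the evolution equation $x'+Ax\ni0$.

In 1975, Reich [1] proved that $J_ru$ converges strongly to a zero as $r\to\infty$, when $A$ is $m$-accretive with a zero and $X$ is reflexive with a weakly sequentially continuous duality mapping. Domínguez Benavides et al. [2] and Xu [3] studied the iteration of Halpern type

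$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n,\tag{1.1}$$

in which $u$ is called the *anchor*. Moudafi's viscosity method [4] replaces $u$ by $f(x_n)$ for a contraction $f$, which gives

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{r_n}x_n.\tag{1.2}$$

This scheme was treated by Chen and Zhu [5] and Takahashi [6], and for generalized contractions by Petruşel and Yao [7]. Song et al. [8] studied the variant of (1.1) in which the resolvent is applied last. Its viscosity form is

$$x_{n+1}=J_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big).\tag{1.3}$$

In 2016, Sunthrayuth et al. [9, Theorems 3.1–3.3] gave strong convergence theorems for an implicit net, for (1.2) and for (1.3), with $f$ a Meir–Keeler contraction. They first obtain the limit from the net. They then use Opial's condition, a subdifferential inequality and Xu's lemma on recursive inequalities [10]. Their last step needs repair: Xu's lemma is applied along a subsequence $\{n_i\}$, although the recursion links $n_i$ to $n_i+1$ rather than to $n_{i+1}$, and $\sum_i\alpha_{n_i}$ may be finite.

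The shortest earlier route that we know is Suzuki's reduction [11]; see also Chancelier [12]. It has four stages:

1. Construct the sunny nonexpansive retraction $Q$ onto $A^{-1}0$.
2. Prove that the iteration with constant anchor $u$ converges to $Qu$.
3. Show that $Q\circ f$ is a Meir–Keeler contraction, and obtain its fixed point $z$ from the Meir–Keeler theorem [13].
4. Compare the viscosity iteration with a second iteration anchored at $f(z)$.

In this paper, we prove the three theorems of [9] without locating the limit in advance. Let $\rho\{x_n\}=\inf_{p\in C}\limsup_n\|x_n-p\|$ be the asymptotic radius of a bounded sequence (cf. Edelstein [14]). For each $\epsilon>0$ there is $k<1$ such that the iterates satisfy

$$\rho\{x_n\}\le\rho\{f(x_n)\}\le\max\big\{\epsilon,\,k\,\rho\{x_n\}\big\}.$$

Hence $\rho\{x_n\}=0$, which means that $\{x_n\}$ is Cauchy. Stage 3 disappears, a single estimate replaces stages 2 and 4, and only a variational inequality is kept from stage 1. We use no second iteration, no Opial condition, no subdifferential inequality and no $L$-functions, and Xu's lemma is replaced by a product estimate. The same argument covers all three schemes and shows that (1.3) does not need $\alpha_n\to0$.

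Several ingredients are known, and we prove them for completeness. Lemma 2.1 is the classical argument behind [1], and Lemma 2.2 is essentially [11, Proposition 2]. Lemma 2.4 adapts the usual estimate for (1.1) to moving anchors, in the spirit of Suzuki's comparison. Convergent anchors appear, under other hypotheses, in Aoyama and Toyoda [15, Corollary 4.8]. Kohlenbach and Pinto [16] also avoid the exact limit, by building approximate Picard iterates from assumed rates for the constant-anchor schemes. Our contribution is the radius argument of Lemma 2.3 and its combination with Lemma 2.4, which we have not found in the literature.

## 2 Preliminaries

A *gauge* is a continuous, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)\to\infty$ as $t\to\infty$. Its duality mapping is

$$J_\varphi(x)=\{g\in X^*:\langle x,g\rangle=\|x\|\varphi(\|x\|),\ \|g\|=\varphi(\|x\|)\}.$$

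We call $J_\varphi$ *weakly continuous* if it is single-valued and sequentially continuous from the weak to the weak* topology. In that case we write $j=J_\varphi$. The mapping $j$ is odd and bounded on bounded sets, and

$$a_n\to a,\quad y_n\rightharpoonup y\quad\Longrightarrow\quad\langle a_n,j(y_n)\rangle\to\langle a,j(y)\rangle.\tag{2.1}$$

Since $j(x)$ is a positive multiple of $J(x)$ for $x\ne0$, accretivity can be tested with $j$.

We use the following hypothesis.

**(H)** $X$ is reflexive and has a weakly continuous duality mapping $j=J_\varphi$. The set $C\subset X$ is nonempty, closed and convex. The operator $A$ is accretive, $F:=A^{-1}0\neq\emptyset$, and $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$.

Under (H), the relation $y=J_rw$ means that $(w-y)/r\in Ay$. If also $y'=J_rw'$, accretivity gives $\langle y-y',j(y-y')\rangle\le\langle w-w',j(y-y')\rangle$. So $J_r:C\to C$ is single-valued and nonexpansive. It fixes each point of $F$, and

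$$\langle J_rw-p,\,j(J_rw-p)\rangle\le\langle w-p,\,j(J_rw-p)\rangle,\qquad w\in C,\ p\in F.\tag{2.2}$$

**Lemma 2.1** (cf. Reich [1]) *Assume (H).*

(i) *If $v_n\in Ay_n$, $v_n\to0$ and $y_n\rightharpoonup p$, then $p\in F$.*

(ii) *For each $u\in C$ there is a point $Qu\in F$ such that*

$$\langle u-Qu,\,j(p-Qu)\rangle\le0,\qquad\forall p\in F.\tag{2.3}$$

*Proof* (i) As $C$ is weakly closed, $p\in C$. Put $z=J_1p$, so that $p-z\in Az$. By accretivity and (2.1),

$$0\le\langle v_n-(p-z),\,j(y_n-z)\rangle\to-\|p-z\|\varphi(\|p-z\|).$$

Hence $z=p$ and $0\in Ap$.

(ii) The sequence $z_n=J_nu$ is bounded, so $(u-z_n)/n\in Az_n$ tends to $0$. Pass to a subsequence with $z_n\rightharpoonup q$. Then $q\in F$ by (i), and (2.2) gives

$$\|z_n-q\|\varphi(\|z_n-q\|)\le\langle u-q,\,j(z_n-q)\rangle\to0.$$

Thus $z_n\to q$. For $p\in F$, (2.2) also reads $\langle u-z_n,j(p-z_n)\rangle\le0$. Passing to the limit by (2.1), we see that $Qu:=q$ satisfies (2.3). □

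A mapping $f:C\to C$ is a *Meir–Keeler contraction* if for each $\epsilon>0$ there is $\delta>0$ such that $\epsilon\le\|x-y\|<\epsilon+\delta$ implies $\|f(x)-f(y)\|<\epsilon$. Taking $\epsilon=\|x-y\|$ gives

$$\|f(x)-f(y)\|<\|x-y\|\qquad\text{for }x\ne y.\tag{2.4}$$

The next two lemmas hold for a nonempty closed convex subset $C$ of any Banach space.

**Lemma 2.2** (cf. Suzuki [11]) *Let $f:C\to C$ be a Meir–Keeler contraction. For each $\epsilon>0$ there is $k\in(0,1)$ such that*

$$\|f(x)-f(y)\|\le\max\{\epsilon,\,k\|x-y\|\},\qquad\forall x,y\in C.\tag{2.5}$$

*Moreover, for each $p\in C$ and all large $s$, $f$ maps $B(p,s):=\{x\in C:\|x-p\|\le s\}$ into itself.*

*Proof* Put $a=\epsilon+\delta/2$ and $d=\|x-y\|$. If $d\le a$, then $\|f(x)-f(y)\|\le\epsilon$ by the definition and (2.4). If $d>a$, cut the segment $[x,y]$ into $m=\lfloor d/a\rfloor\ge d/(2a)$ pieces of length $a$ and one remaining piece. Then

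$$\|f(x)-f(y)\|\le m\epsilon+(d-ma)\le kd,\qquad k:=\frac{a+\epsilon}{2a}<1.$$

Finally, for $x\in B(p,s)$ we have $\|f(x)-p\|\le\max\{\epsilon,ks\}+\|f(p)-p\|$, which is at most $s$ when $s$ is large. □

**Lemma 2.3** *Let $f:C\to C$ be a Meir–Keeler contraction, $P:C\to C$ an arbitrary mapping, and $\{x_n\}$ a bounded sequence in $C$ such that*

$$\limsup_{n\to\infty}\|x_n-Pu\|\le\limsup_{n\to\infty}\|f(x_n)-u\|,\qquad\forall u\in C.\tag{2.6}$$

*Then $\{x_n\}$ converges strongly to a point $x^*\in C$ with $x^*=Pf(x^*)$.*

*Proof* Put $R(p)=\limsup_n\|x_n-p\|$ and $\rho=\inf_{p\in C}R(p)<\infty$. Given $\epsilon>0$, take $k$ as in (2.5). For every $p\in C$,

$$\rho\le R(Pf(p))\le\limsup_{n\to\infty}\|f(x_n)-f(p)\|\le\max\{\epsilon,\,kR(p)\}.$$

Taking the infimum over $p$ gives $\rho\le\max\{\epsilon,k\rho\}$, so $\rho\le\epsilon$. Hence $\rho=0$. Since $\limsup_{m,n\to\infty}\|x_m-x_n\|\le2R(p)$ for every $p$, the sequence is Cauchy. Let $x^*\in C$ be its limit. Then $f(x_n)\to f(x^*)$, and (2.6) with $u=f(x^*)$ gives $x^*=Pf(x^*)$. □

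The following estimate will supply (2.6). It does not involve $f$.

**Lemma 2.4** *Assume (H). Let $\alpha_n\in(0,1]$ with $\sum_n\alpha_n=\infty$, and let $0<r_n\to\infty$. Let $\{u_n\}$ and $\{x_n\}$ be bounded sequences in $C$ such that either*

(a) *$x_{n+1}=\alpha_nu_n+(1-\alpha_n)J_{r_n}x_n$ for all $n$, and $\alpha_n\to0$; or*

(b) *$x_{n+1}=J_{r_n}\big(\alpha_nu_n+(1-\alpha_n)x_n\big)$ for all $n$.*

*Then*

$$\limsup_{n\to\infty}\|x_n-Qu\|\le\limsup_{n\to\infty}\|u_n-u\|,\qquad\forall u\in C.$$

*Proof* Put $w_n=x_n$ in case (a) and $w_n=\alpha_nu_n+(1-\alpha_n)x_n$ in case (b), and let $y_n=J_{r_n}w_n$. Both $\{w_n\}$ and $\{y_n\}$ are bounded, so $(w_n-y_n)/r_n\in Ay_n$ tends to $0$. Also $x_{n+1}-y_n\to0$. By Lemma 2.1(i), every weak subsequential limit of $\{x_n\}$ lies in $F$.

Fix $u\in C$ and write $t^+=\max\{t,0\}$. Set

$$q=Qu,\qquad d_n=\|x_n-q\|,\qquad e_n=j(x_{n+1}-q),\qquad b_n=\langle u-q,e_n\rangle^+.$$

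Every subsequence has a further subsequence along which $x_{n+1}\rightharpoonup p$ for some $p\in F$. Along it, $b_n\to\langle u-q,j(p-q)\rangle^+=0$ by (2.3). Hence $b_n\to0$.

In case (a), expand $x_{n+1}-q$ and use $\|y_n-q\|\le d_n$. In case (b), apply (2.2) and expand $w_n-q$. Since $u_n-q=(u_n-u)+(u-q)$, both cases give

$$d_{n+1}\varphi(d_{n+1})=\langle x_{n+1}-q,e_n\rangle\le\big[(1-\alpha_n)d_n+\alpha_n\|u_n-u\|\big]\varphi(d_{n+1})+\alpha_nb_n.\tag{2.7}$$

Let $c>\limsup_n\|u_n-u\|$, and choose $N$ such that $\|u_n-u\|+b_n/\varphi(c)\le c$ for $n\ge N$. If $n\ge N$ and $d_{n+1}>c$, dividing (2.7) by $\varphi(d_{n+1})>\varphi(c)$ gives $d_{n+1}\le(1-\alpha_n)d_n+\alpha_nc$. Therefore, whether or not $d_{n+1}>c$,

$$(d_{n+1}-c)^+\le(1-\alpha_n)(d_n-c)^+,\qquad\forall n\ge N.$$

Since $\prod_{n\ge N}(1-\alpha_n)=0$, we conclude that $\limsup_nd_n\le c$. □

**Lemma 2.5** *Assume (H), and let $f:C\to C$ be a Meir–Keeler contraction. If $x^*=Qf(x^*)$, then $x^*$ is the unique solution in $F$ of*

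$$\langle f(x^*)-x^*,\,J_\varphi(z-x^*)\rangle\le0,\qquad\forall z\in F.\tag{2.8}$$

*Proof* The point $x^*$ is a solution by (2.3). If $x,y\in F$ are solutions, adding their inequalities gives $\langle x-y,j(x-y)\rangle\le\langle f(x)-f(y),j(x-y)\rangle$. Thus $\|x-y\|\le\|f(x)-f(y)\|$, and $x=y$ by (2.4). □

## 3 Main Results

The theorems are numbered as in [9].

**Theorem 3.1** *Let $X$ be a reflexive Banach space with a weakly continuous duality mapping $J_\varphi$, and let $C\subset X$ be nonempty, closed and convex. Let $T:C\to C$ be nonexpansive with $F:=Fix(T)\ne\emptyset$, and let $f:C\to C$ be a Meir–Keeler contraction. For each $t\in(0,1)$ there is a unique $x_t\in C$ with*

$$x_t=tf(x_t)+(1-t)Tx_t.\tag{3.1}$$

*As $t\to0$, $x_t$ converges strongly to the unique solution $x^*\in Fix(T)$ of (2.8).*

*Proof* The operator $A=I-T$ with domain $C$ is accretive, and $A^{-1}0=F$. For $w\in C$, the equation $y+rAy=w$ reads $y=(w+rTy)/(1+r)$, and Banach's contraction principle solves it in $C$. So (H) holds, and (3.1) is equivalent to $x_t=J_rf(x_t)$ with $r=(1-t)/t$.

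Fix $p\in F$ and a set $B=B(p,s)$ invariant under $f$ (Lemma 2.2). It is also invariant under every $J_r$. The sequence $z_1=p$, $z_{n+1}=J_rf(z_n)$ stays in $B$. It satisfies (2.6) with $P=J_r$, because $J_r$ is nonexpansive. Lemma 2.3 therefore gives a solution $x_t\in B$, which is unique in $C$ by (2.4).

Now let $t_n\to0$ and $y_n=x_{t_n}\in B$. Then $y_{n+1}=J_{r_n}f(y_{n+1})$ with $r_n=(1-t_{n+1})/t_{n+1}\to\infty$. Lemma 2.4(b), with $\alpha_n=1$ and $u_n=f(y_{n+1})$, shows that $\{y_n\}$ satisfies (2.6) with $P=Q$. By Lemmas 2.3 and 2.5, $y_n$ converges to the unique solution of (2.8). □

**Theorem 3.2** *Assume (H), and let $f:C\to C$ be a Meir–Keeler contraction. Suppose that $\{\alpha_n\}\subset(0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy*

(C1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(C2) *$r_n\to\infty$.*

*Then, for every $x_1\in C$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{r_n}x_n$$

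*converges strongly to the unique solution $x^*\in A^{-1}0$ of (2.8).*

*Proof* Fix $p\in F$. By Lemma 2.2, some $B=B(p,s)$ contains $x_1$ and is invariant under $f$. This set is convex and invariant under every $J_r$, so it contains all $x_n$ and $f(x_n)$. Lemma 2.4(a) with $u_n=f(x_n)$ gives (2.6) with $P=Q$. Lemmas 2.3 and 2.5 finish the proof. □

**Theorem 3.3** *Assume (H), and let $f:C\to C$ be a Meir–Keeler contraction. Suppose that $\{\alpha_n\}\subset(0,1]$, $\sum_n\alpha_n=\infty$ and $0<r_n\to\infty$. Then, for every $x_1\in C$, the sequence*

$$x_{n+1}=J_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big)$$

*converges strongly to the unique solution $x^*\in A^{-1}0$ of (2.8).*

*Proof* The set $B$ of the preceding proof again contains all $x_n$ and $f(x_n)$. Apply Lemma 2.4(b) with $u_n=f(x_n)$, and then Lemmas 2.3 and 2.5. □

## 4 Application to Nonexpansive Semigroups

Let $\mathcal S=\{T(t):t>0\}$ be a family of nonexpansive self-mappings of $C$ with $T(s+t)=T(s)T(t)$, and let $Fix(\mathcal S)$ be its set of common fixed points. The family is *uniformly asymptotically regular* if, for every $h>0$ and every bounded $B\subset C$,

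$$\lim_{t\to\infty}\sup_{x\in B}\|T(h)T(t)x-T(t)x\|=0.$$

The next result contains [9, Theorem 4.5] and needs no demicompactness.

**Theorem 4.1** *Let $X$, $C$ and $f$ be as in Theorem 3.1, and let $\mathcal S$ be uniformly asymptotically regular with $Fix(\mathcal S)\neq\emptyset$. If $\{\alpha_n\}\subset(0,1]$ satisfies (C1) and $0<t_n\to\infty$, then for every $x_1\in C$ the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n$$

*converges strongly to a point of $Fix(\mathcal S)$.*

*Proof* If $T(1)p=p$, then $\|T(h)p-p\|=\|T(h)T(n)p-T(n)p\|\to0$ for every $h>0$. So $A=I-T(1)$ satisfies (H) with $F=Fix(\mathcal S)$. As in Theorem 3.2, $\{x_n\}$ is bounded.

The proof of Lemma 2.4(a) uses only two properties of $y_n$: that $\|y_n-p\|\le\|x_n-p\|$ for $p\in F$, and that some $v_n\in Ay_n$ tends to $0$. Both hold for $y_n=T(t_n)x_n$. Hence (2.6) holds with $P=Q$, and Lemma 2.3 applies. □

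## 5 Application to Equilibrium Problems

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $\Theta:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(\Theta)=\{x\in C:\Theta(x,y)\ge0\ \ \forall y\in C\}$. By [17] and [18, Lemma 2.12], for each $x\in H$ and $r>0$ there is a unique point $z=T_rx\in C$ with

$$\Theta(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$

**Theorem 5.1** ([9, Theorem 5.3]) *Assume (A1)–(A4) and $EP(\Theta)\ne\emptyset$. Let $f$, $\{\alpha_n\}$ and $\{r_n\}$ be as in Theorem 3.2. Then, for every $x_1\in C$, the sequence $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_{r_n}x_n$ converges strongly to a point of $EP(\Theta)$.*

*Proof* As in [19], define $Az=\{v\in H:\Theta(z,y)\ge\langle y-z,v\rangle\ \ \forall y\in C\}$ for $z\in C$. This operator is monotone by (A2). By definition, $A^{-1}0=EP(\Theta)$ and $J_r=T_r$. Thus (H) holds with $j=I$, and Theorem 3.2 applies. □

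**Remark 5.2** Taking $\Theta(x,y)=h(y)-h(x)$, with $h:C\to\mathbb R$ convex, lower semicontinuous and attaining its minimum, gives [9, Theorem 6.1].

Taking $\Theta(x,y)=\langle Gx,y-x\rangle$, with $G:C\to H$ continuous and monotone, treats solvable variational inequalities. Here $z_n=T_{r_n}x_n$ solves the implicit equation $z_n=P_C(x_n-r_nGz_n)$, where $P_C$ is the metric projection. It cannot be replaced by the explicit step $P_C(x_n-r_nGx_n)$ printed in [9, Theorem 7.2]. Indeed, for $C=H=\mathbb R$, $G=I$, $f=0$, $x_1=1$, $\alpha_n=1/(n+1)$ and $r_n=n+3$, that step gives $|x_{n+1}|\ge n|x_n|$.
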